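\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Minimal transport networks at fixed velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vascular networks are often modeled as minimizers of a transport cost for a given amount of material. Chang and Roper showed that, for any mixture of pressure and flow boundary conditions, a network of least complementary dissipation obeys Murray's law, has no loops, and does not join two vertices with the same prescribed pressure. Their proof, like the shorter ones known for flow boundary conditions, follows a nonlinear cost as current is added around a loop. Here we give a proof in which this step is linear. The dissipation in a Poiseuille tube of given length depends only on the mean velocity. We can therefore move flow around a loop by resizing its tubes at fixed velocities, with no extra material or dissipation, until one tube closes and its dissipation is saved. The argument also shows that at most one pair of pressure vertices in the whole network is connected.
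\end{abstract}

\section{Introduction}\label{sec:intro}

The vessels of animals and plants are costly both to build and to pump fluid through. Murray \cite{murray} balanced these two costs for a single vessel and found that its flow should be proportional to the cube of its radius. A network is harder to treat, because resizing one vessel redistributes the flow in the others, and because some vessels may be better left out.

Durand \cite{durand} showed that, when the inflows and the total material are prescribed, the least dissipative network has no loops. He adds a current around a loop, resizes the tubes according to Murray's law, and uses the concavity of the material as a function of that current. Closely related results are due to Banavar et al.\ \cite{banavar} and to Bohn and Magnasco \cite{bohn}. The simplest earlier proof we know is that of Burger, Haskovec, Markowich and Ranetbauer \cite{burger}, who prescribe inflows and charge for material through a penalty. They decouple flows from conductances, eliminate the conductances, and apply strict concavity to the remaining cost, which for Poiseuille flow is a weighted sum of the flows to the power $2/3$. Alkhaled, Haskovec and Nik \cite{alkhaled} recently extended this reduction to power-law fluids.

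Chang and Roper \cite{chang} allowed pressures to be prescribed as well. They observed that loops can then minimize dissipation, and proved that the tree structure returns for the \emph{complementary dissipation}, which accounts for the work done at the pressure vertices. Their proof also eliminates the conductances along a loop. It goes on to examine the cusps and the first two derivatives of the resulting cost, checks that Kirchhoff's laws remain solvable after edges are cut, and treats stagnant loops by a version of Rayleigh's principle.

Our starting point is a property of a single tube. Suppose that it has radius $r$ and length $\ell$, and carries fluid of viscosity $\mu$ at mean velocity $u$. By the Hagen--Poiseuille law its dissipation is
\begin{equation}\label{eq:tube}
(\pi r^2u)^2\,\frac{8\mu\ell}{\pi r^4}=8\pi\mu\ell\,u^2,
\end{equation}
which does not involve $r$. Absorbing constants, we can describe the tube by an area $s$ and a velocity $v$, so that its flow is $sv$, its material is a fixed multiple of $s$, and its dissipation is $v^2$.

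For example, let two parallel tubes share a unit flow, $s_1v_1+s_2v_2=1$ with $v_1,v_2>0$, using material $d_1s_1+d_2s_2$. At its present velocity, tube $i$ needs material $d_i/v_i$ per unit of flow. If $d_1/v_1\le d_2/v_2$, widen the first tube until it carries everything, and close the second. No more material is needed, and the dissipation falls from $v_1^2+v_2^2$ to $v_1^2$.

In this paper we show that the same move works in any network and under general boundary conditions. Varying the areas at fixed flows gives Murray's law, and varying them at fixed velocities gives both topological theorems of \cite{chang}. Several ingredients are borrowed. Thomson's principle is classical \cite{doyle}, and its form with pressure vertices appears in \cite{chang}; we include a proof. Pushing a loop current in a favorable direction until a tube closes is Durand's strategy. Holding velocities fixed is analogous to holding stresses fixed in the linear programming theory of trusses \cite{dorn}, and writing an unknown as an entrywise product to avoid a fractional power is a known device in sparse regression \cite{hoff}. What we add is the use of \eqref{eq:tube}, which replaces the analysis of a reduced cost by an exact identity.

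\section{Notation}\label{sec:notation}

We work on a finite graph with edge set $E\neq\emptyset$, and orient each edge $e=kl$ arbitrarily. A \emph{flow} is a vector $Q\in\R^E$. We put $Q_{lk}=-Q_{kl}$ and $(\dv Q)_k=\sum_l Q_{kl}$, the sum being over the neighbors of $k$. Products and quotients of vectors are taken entry by entry.

Each vertex $k$ in a set $\Pn$ of \emph{pressure vertices} has a prescribed pressure $\bar p_k$. Every other vertex has a prescribed inflow $q_k$, and those with $q_k\ne0$ form the set $\F$ of \emph{flow vertices}. Either set may be empty. A flow is \emph{admissible} if
\[
(\dv Q)_k=q_k\qquad\text{for all }k\notin\Pn .
\]
We assume that an admissible flow exists, since otherwise there is nothing to optimize.

A \emph{network} is a vector of conductances $\kappa\in[0,\infty)^E$. Its \emph{support} is the set of edges with $\kappa_e>0$, and its paths, loops and components are formed from these edges only. Paths do not repeat vertices. The network \emph{carries} a flow if that flow vanishes off the support. A \emph{Kirchhoff flow} is an admissible flow of the form
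\[
Q_{kl}=\kappa_{kl}(p_k-p_l),\qquad\text{where }p_k=\bar p_k\text{ for all }k\in\Pn .
\]
As in \cite{chang}, a network is \emph{physical} if it has exactly one Kirchhoff flow.

\section{Results}\label{sec:results}

\begin{definition}
If $\kappa$ carries $Q$, the \emph{dissipation}, \emph{pressure work} and \emph{complementary dissipation} are
\[
D(\kappa,Q)=\sum_{e:\,\kappa_e>0}\frac{Q_e^2}{\kappa_e},\qquad
W(Q)=\sum_{k\in\Pn}\bar p_k(\dv Q)_k,\qquad
f(\kappa,Q)=D(\kappa,Q)-2W(Q).
\]
For a physical network, $D(\kappa)$ and $f(\kappa)$ denote the values at its Kirchhoff flow.
\end{definition}

Given weights $d_e>0$ and a number $K>0$, the material constraint is
\begin{equation}\label{eq:material}
M(\kappa):=\sum_e d_e\kappa_e^{1/2}=K .
\end{equation}
We call a network \emph{optimal} if it globally minimizes $f(\kappa)$ among the physical networks satisfying \eqref{eq:material}, and \emph{minimally dissipative} if it globally minimizes $D(\kappa)$ among them.

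\begin{proposition}\label{prop:existence}
An optimal network exists.
\end{proposition}

The next three theorems are the main result of Chang and Roper \cite[Theorems 5--7]{chang}. The last sentence of Theorem~\ref{thm:path} is an addition.

\begin{theorem}\label{thm:murray}
An optimal network $\kappa$ with Kirchhoff flow $Q$ satisfies Murray's law:
\begin{equation}\label{eq:murray}
Q_e^2=\frac{D(\kappa)}{K}\,d_e\kappa_e^{3/2}\qquad\text{for all }e\in E .
\end{equation}
Thus if $Q\ne0$, there is a constant $a>0$ such that $\kappa_e=a|Q_e|^{4/3}/d_e^{2/3}$ on every edge.
\end{theorem}

\begin{theorem}\label{thm:loop}
An optimal network with nonzero flow has no loops. Equivalently, any two vertices in the same component are joined by exactly one path.
\end{theorem}

\begin{theorem}\label{thm:path}
In an optimal network with nonzero flow, two pressure vertices with equal prescribed pressures are never joined by a path. Moreover, at most one pair of pressure vertices is joined by a path.
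\end{theorem}

Two qualifications here are left implicit in \cite{chang}, and both are necessary. The second form of Murray's law cannot hold when $Q=0$, since $K>0$. Also, ``exactly one path'' must refer to vertices of the same component, since Murray's law removes any edge that leads to a dead end.

The conclusions of \cite{chang} about the structure of minimally dissipative networks follow quickly.

\begin{corollary}\label{cor:equal}
If all prescribed pressures are equal, a minimally dissipative network with nonzero flow satisfies Murray's law, has no loops, and joins no two pressure vertices.
\end{corollary}

\begin{proof}
Subtracting a constant from all pressures changes no Kirchhoff flow, so we may take $\bar p=0$. Then $f=D$, and Theorems~\ref{thm:murray}--\ref{thm:path} apply.
\end{proof}

\begin{proposition}\label{prop:dissipation}
If $\F\neq\emptyset$, minimally dissipative networks exist, and neither they nor their flows depend on the values of the prescribed pressures.
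\end{proposition}

\begin{corollary}\label{cor:flow}
If $\F\ne\emptyset$, every minimally dissipative network has the three properties in Corollary~\ref{cor:equal}, whatever the prescribed pressures. Moreover, there is a bijection $b\mapsto K(b)$ of $(0,\infty)$ such that the physical networks minimizing the penalized cost $D+bM$ are exactly the minimally dissipative networks with material $K(b)$.
\end{corollary}

\begin{proof}
Every admissible flow is nonzero, so the first claim follows from Proposition~\ref{prop:dissipation} and Corollary~\ref{cor:equal}, and every physical network has $D>0$ and $M>0$. By Proposition~\ref{prop:dissipation}, the least dissipation $m(K)$ at material $K$ can be computed with $\bar p=0$. Rescaling the conductances uniformly then preserves the Kirchhoff flow, so $m(K)=m(1)/K^2$. A network minimizes $D+bM$ exactly when it is minimally dissipative for its own material $K$, and this $K$ minimizes $m(1)/K^2+bK$. Hence $K(b)=(2m(1)/b)^{1/3}$.
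\end{proof}

\section{Proof of Proposition \ref{prop:existence}}\label{sec:existence}

We begin with Thomson's principle, and then restate the problem in terms of areas and velocities. This restatement is the only preparation needed for the three theorems.

\begin{lemma}[Thomson's principle]\label{lem:thomson}
If $\kappa$ carries an admissible flow $Q'$, then $\kappa$ is physical and $f(\kappa)\le f(\kappa,Q')$.
\end{lemma}

\begin{proof}
The admissible flows carried by $\kappa$ form a nonempty affine space. Since $f(\kappa,\cdot)$ is a positive definite quadratic form plus a linear function, it has exactly one stationary point on this space, namely its minimum. A point $Q$ of the space is stationary if and only if there are Lagrange multipliers $2p_k$, $k\notin\Pn$, such that
\[
2Q_{kl}/\kappa_{kl}-2(p_k-p_l)=0\qquad\text{whenever }\kappa_{kl}>0,
\]
where $p_k=\bar p_k$ on $\Pn$. This says precisely that $Q$ is a Kirchhoff flow.
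\end{proof}

A \emph{design} is a pair of vectors $s,v\in\R^E$ such that
\[
s\ge0,\qquad \sum_e d_es_e\le K,\qquad\text{and the flow $sv$ is admissible.}
\]
Its \emph{cost} is
\[
\Theta(s,v)=\sum_{e}v_e^2-2W(sv).
\]
A physical network with material $K$ and Kirchhoff flow $Q$ has a design of its own: put $s=\kappa^{1/2}$, with $v_e=Q_e/s_e$ on the support and $v_e=0$ elsewhere. This design has flow $Q$ and cost $f(\kappa)$.

Conversely, given any design $(s,v)$, choose conductances $\kappa_e\geq s_e^2$ with $M(\kappa)=K$. This network carries $sv$, so by Lemma~\ref{lem:thomson} it is physical, and
\begin{equation}\label{eq:compare}
f(\kappa)\le f(\kappa,sv)\le\Theta(s,v).
\end{equation}
In particular, \emph{the design of an optimal network has the least cost among all designs.}

\begin{proof}[Proof of Proposition \ref{prop:existence}]
Designs exist: take $s_e=K/\sum_{e'}d_{e'}$ on every edge and $v=Q/s$, with $Q$ admissible. They form a closed set on which $s$ is bounded, so $\Theta\ge|v|^2-C|v|$ there for some constant $C$. Hence the polynomial $\Theta$ attains its minimum over designs. By \eqref{eq:compare}, some physical network with material $K$ has $f(\kappa)\le\min\Theta$. It is optimal, because the value of $f$ at any competitor is the cost of a design.
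\end{proof}

\section{Proof of Theorem \ref{thm:murray}}\label{sec:murray}

\begin{proof}
Let $(s,v)$ be the design of an optimal network. We vary the areas at fixed flows. If $x\in(0,\infty)^E$ and $\sum_e d_es_ex_e=K$, then $(sx,v/x)$ is a design with the same flow. So $x=(1,\dots,1)$ minimizes $\sum_e v_e^2/x_e^2$ under this linear constraint, and there is a Lagrange multiplier $\lambda$ with
\begin{equation}\label{eq:share}
v_e^2=\lambda\,d_es_e\qquad\text{for all }e\in E .
\end{equation}
Summing over the edges gives $\lambda=D(\kappa)/K$, and multiplying \eqref{eq:share} by $s_e^2$ gives \eqref{eq:murray}. If $Q\ne0$, then $\lambda>0$ and we take $a=\lambda^{-2/3}$.
\end{proof}

\section{Proof of Theorems \ref{thm:loop} and \ref{thm:path}}\label{sec:topology}

\begin{proof}
Let $(s,v)$ be the design of an optimal network with flow $Q\ne0$. By \eqref{eq:share}, $v_e\ne0$ on the support. Suppose that the network contains a loop, or a path joining two pressure vertices with equal prescribed pressures. The unit current along it is a flow $z$, carried by the network, with
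\begin{equation}\label{eq:neutral}
z\ne0,\qquad (\dv z)_k=0\ \text{ for }k\notin\Pn,\qquad W(z)=0 .
\end{equation}

We add a multiple of this current by varying the areas at fixed velocities. Put $h_e=z_e/v_e$ on the support and $h_e=0$ elsewhere. Reversing $z$ if necessary, we may assume that $\sum_e d_eh_e\le0$. Since $h\neq 0$, some entry of $h$ is then negative. Hence there is a largest $t>0$ for which $s'=s+th\ge0$, and $s'_{e_0}=0$ for some edge $e_0$ of the support.

Let $v'$ be $v$ with its entry at $e_0$ replaced by zero. Then $\sum_e d_es'_e\le K$, and the flow $s'v'=s'v=Q+tz$ is admissible and has the same pressure work as $Q$. So $(s',v')$ is a design, and
\begin{equation}\label{eq:gain}
\Theta(s',v')=\Theta(s,v)-v_{e_0}^2<\Theta(s,v).
\end{equation}
This contradicts the minimality of $\Theta(s,v)$, and proves Theorem~\ref{thm:loop} and the first part of Theorem~\ref{thm:path}.

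Finally, suppose that two different pairs of pressure vertices are joined by paths. The unit currents along these paths are linearly independent, because their divergences are supported on different pairs. The linear function $W$ therefore vanishes at some nonzero combination $z$ of them. This $z$ satisfies \eqref{eq:neutral}, and we reach the same contradiction.
\end{proof}

\section{Proof of Proposition \ref{prop:dissipation}}\label{sec:dissipation}

\begin{proof}
By Lemma~\ref{lem:thomson}, a network is physical exactly when it carries an admissible flow, a condition that does not involve $\bar p$. Let $D_0(\kappa)$ be its dissipation when all prescribed pressures are replaced by zero. The same lemma, applied with zero pressures and with the original Kirchhoff flow as $Q'$, gives $D_0(\kappa)\le D(\kappa)$.

By Proposition~\ref{prop:existence}, $D_0$ has minimizers under \eqref{eq:material}. Let $\kappa$ be any of them. Its flow is nonzero because $\F\ne\emptyset$, so by Theorem~\ref{thm:path} each component contains at most one pressure vertex. For each $k\in\Pn$, add $\bar p_k$ to the pressure throughout the component of $k$. This restores the original boundary conditions without changing the flow, so $D(\kappa)=D_0(\kappa)$.

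Thus $\min D=\min D_0$, and every minimizer of $D_0$ minimizes $D$, with the same flow. Conversely, a minimizer of $D$ satisfies $D_0\le D=\min D_0$, so it minimizes $D_0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The topological part of the proof consists of the identity \eqref{eq:gain}: closing one tube saves exactly the dissipation in that tube. We never eliminate the conductances, so there is no reduced cost to derive and no concavity to establish. Murray's law enters only to guarantee that fluid moves in every open tube. No separate check of Kirchhoff's laws is needed after an edge is cut, since the new network comes with an admissible flow and Lemma~\ref{lem:thomson} asks for nothing more.

The argument also explains how little prescribed pressures can alter the topology. They enter \eqref{eq:neutral} through the single linear condition $W(z)=0$, and so they can sustain at most one connection between pressure vertices. One connection does occur, for instance when the graph is a single edge whose ends are held at different pressures.

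The linearity comes from the exponent $1/2$ in \eqref{eq:material}, that is, from Poiseuille flow with material measured by volume, which is the setting of \cite{chang}. Under flow boundary conditions, the arguments of \cite{durand,burger,alkhaled} also cover other exponents, and \cite{alkhaled} covers local minimizers. We have not treated those extensions here.

\end{document}
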